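# Bounding Negative Transfer via Data Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much one task can be harmed when the hypotheses for $n$ tasks are chosen to have the shortest joint description. When the tasks are sampled independently, we bound the error of any cluster of tasks by the number of bits it adds to the description, plus an overhead. The overhead is essentially the compressor's redundancy. For Kolmogorov complexity on an $s$-bit sample, its worst-case value is $(1+o(1))\lg s$. When the tasks share their inputs, even ideal compression can multiply the number of examples a task needs by $\Omega(2^n)$, and we prove a matching upper bound.

## 1. Introduction

Learning several tasks together can save examples, but it can also leave a task worse off than it would have been alone. This effect, which Caruana observed in neural nets (Caruana, 1997), is known as *negative transfer*. To see how a preference for simplicity can cause it, suppose we fit two tasks by a smallest two-output circuit with gates of fan-in two.

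Let the input consist of two special bits and $\ell$ blocks of $\ell^2$ bits. In the first task the input is uniform and the label is the XOR of the special bits. Alone, this task is learned from $O(\lg\ell)$ examples. The second task is uniform on the zero vector, labelled 0, and the $\ell$ indicator vectors of the blocks, labelled 1.

Draw $m=\lfloor2\ell\lg\ell\rfloor-5$ examples per task. With probability $1-o(1)$ every point of the second task appears, so the second output must read every block and needs $\ell-1$ gates. Each of the $\ell^{2\ell}$ parities of one bit per block achieves this. These parities fit the first sample with probability $2^{-m}$ each, pairwise independently, so one of them does with probability at least $31/32$. A smallest circuit then has no gate that reads a special bit, and its error on the first task is $1/2$.

Juba (Juba, 2006), building on Baxter (Baxter, 2000), proposed to measure relatedness by the joint compressibility of hypotheses. He suggested an Occam algorithm that searches for simpler joint hypotheses, and left open when additional tasks do damage. Our example raises a question that joins these two points: *can that Occam algorithm itself harm a task, even with an ideal compressor, and by how much?* Juba's cluster bounds start from independently obtained hypotheses. Recent joint-encoding bounds (Zakerinia et al., 2025) allow joint training, but control the average error, which permits one task to be sacrificed entirely.

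Mahmud and Ray (Mahmud & Ray, 2007) showed that a universal Bayesian mixture loses essentially nothing by conditioning on earlier tasks; see also (Ebtekar et al., 2026). Such arguments use the fact that a mixture dominates its components, and do not cover a single shortest description. Shortest interpolating programs have been analysed for one task (Manoj & Srebro, 2023). The known limits of multitask adaptation (Hanneke & Kpotufe, 2022; Hanneke & Xu, 2026) concern how much a learner can gain from other tasks. To our knowledge, the question above has not been studied.

The answer depends on how the tasks are sampled. Consider a noiseless task whose target has complexity $k$, so that $O(k)$ examples give small constant error when it is learned alone. In the model of Baxter and Juba, each task has its own independent sample. There we show that the harm is bounded by the bits the compressor wastes on the other tasks (Theorem 3). For Kolmogorov complexity, $O(k+\lg s)$ examples suffice whatever the other tasks are, where $s$ is the total size of the data, and the logarithmic term is sharp (Theorems 4 and 5). A time-bounded version follows from a standard hardness assumption and implies $\mathsf P=\mathsf{BPP}$ (Theorem 8).

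In Caruana's setting, all tasks label the same inputs. There $O(2^n(k+\lg s))$ examples suffice, and $\Omega(2^nk)$ can be necessary (Theorems 6 and 7). Thus with independent samples, doubling the number of tasks costs a constant number of examples. With shared inputs, adding one task can double the number of examples required.

## 2. Preliminaries

We write $\lg$ for $\log_2$, put arrows on tuples of hypotheses, and write $[z]$ for a sample. The set of tasks is $T=\{1,\dots,n\}$ with $n\ge2$. A *cluster* is a set $S\subseteq T$, and $\bar S$ is its complement.

### 2.1. Multitask Learning

Let $X=\{0,1\}^d$. A *hypothesis space* assigns to each $d$ a finite nonempty set $\mathcal H$ of strings, each representing a function $X\to\{0,1\}$. We require algorithms that list $\mathcal H$ and evaluate its members. The space is *efficient* if membership and evaluation take time polynomial in $|h|+d$.

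Task $i$ is a distribution $P_i$ on $X\times\{0,1\}$, and $\mathrm{er}_i(h)=P_i[h(x)\ne y]$. A sample $[z]$ has $m$ examples per task and occupies
$$s=nm(d+1)$$
bits. Its restriction to a cluster is $[z|_S]$. Except in Section 3.3, all $nm$ examples are independent.

We charge $\lambda\in\{\infty,1,1/2,\dots,1/s\}$ bits per training mistake. The choice $\lambda=\infty$ demands an exact fit, and in that case we assume each task is labelled by a target $f_i\in\mathcal H$. For $\vec h\in\mathcal H^n$, let $\hat L_S(\vec h)$ be the total charge on $[z|_S]$, and put
$$L_S(\vec h)=m\sum_{i\in S}\lg\frac1{1-(1-2^{-\lambda})\,\mathrm{er}_i(h_i)}.$$
Then $\mathbb E\,2^{-\hat L_S(\vec h)}=2^{-L_S(\vec h)}$. Bounds on $L_S$ are error bounds, since $L_S(\vec h)\ge(1-2^{-\lambda})(\lg e)\,m\sum_{i\in S}\mathrm{er}_i(h_i)$.

### 2.2. Information Theory

A *code* is a function $C:\mathcal H^n\to\mathbb R$ satisfying Kraft's inequality $\sum_{\vec h}2^{-C(\vec h)}\le1$. The lengths produced by any prefix-free compressor form a code.

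**Definition 1 (Razor and marginal cost).** *Let $\kappa(A)=\min_{\vec h}\{C(\vec h)+\hat L_A(\vec h)\}$ for $A\subseteq T$. The* razor *for $C$ outputs a tuple $\hat h=(\hat h_1,\dots,\hat h_n)$ attaining $\kappa(T)$, with ties broken by any fixed rule. The* marginal cost *of $S$ is $\Delta_S=\kappa(T)-\kappa(\bar S)$.*

We use a standard form of the Occam bound (Blumer et al., 1987; Catoni, 2007).

**Lemma 1.** *Let $\rho$ be nonnegative weights on $\mathcal H^n$ that sum to at most 1 and depend on the sample only through $[z|_{\bar S}]$. Then $\mathbb E\big[\rho(\hat h)\,2^{L_S(\hat h)-\hat L_S(\hat h)}\big]\le1$.*

*Proof.* Condition on $[z|_{\bar S}]$. Tuples with $L_S=\infty$ are almost surely not chosen. Bound the term for $\hat h$ by the sum of the terms for all tuples $\vec h$ with finite $L_S$. Each has expectation $\rho(\vec h)$. □

### 2.3. Kolmogorov Complexity

For background see (Li & Vitányi, 1997). We fix a universal prefix machine $U$ that simulates any other prefix machine, with polynomial slowdown, after reading a fixed header. It receives the *format* $(n,m,d,\lambda)$ in binary for free. The length $K(y)$ of a shortest program for $y$ is a code, so at most $2^b$ objects have $K\le b$. Implied constants may depend on $U$ and the hypothesis space, but not on the format or the tasks.

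**Theorem 1 (Kraft–Chaitin).** *Suppose a fixed algorithm, given the format and an integer $j\ge1$, enumerates pairs $(y,l)$ with integer $l$ and $\sum2^{-l}\le1$. Then each pair satisfies $K(y)\le l+2\lg j+O(1)$.*

**Claim 1.** *For $C=K$ we have $\kappa(T)\le s+O(1)$. If $\vec g$ attains $\kappa(\bar S)$, then every list $\vec f_S=((i,f_i))_{i\in S}$ of hypotheses satisfies*
$$\Delta_S\le K(\vec f_S\mid\vec g)+\hat L_S(\vec f_S)+O(1).$$

*Proof.* For the first bound, use the first tuple of $\mathcal H^n$ if $\lambda\le1$, and the first tuple fitting the $s$-bit sample if $\lambda=\infty$. For the second, overwrite the components of $\vec g$ in $S$ by $\vec f_S$. □

Levin's complexity $Kt(\vec h)$ is the minimum of $|p|+\lg t$ over programs $p$ that print $\vec h$ in $t$ steps. It is a code because $Kt\ge K$. We fix an optimal program for each $\vec h$ and call its running time $t(\vec h)$. Write $\mathsf E=\mathsf{DTIME}(2^{O(\ell)})$. The following result is needed only in Section 3.4.

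**Theorem 2 (Shaltiel & Umans, 2005).** *Suppose some language in $\mathsf E$ requires nondeterministic circuits of size $2^{\Omega(\ell)}$ at all large lengths $\ell$. Then there is a generator from $O(\lg N)$ bits to $N$ bits, computable in time $\mathrm{poly}(N)$, that fools every nondeterministic circuit of size $N$ to within $1/4$.*

## 3. Negative Transfer Bounds

### 3.1. A Bound for Arbitrary Compressors

In the opening example, the second task had many equally cheap solutions, and the razor used that freedom to overfit the first. We begin by measuring this freedom. For $u\ge0$ put
$$\varphi(u)=u-2\lg(u+3),\qquad\psi(u)=u+4\lg(u+3)+8.$$
Both functions are increasing and asymptotic to $u$. The first is convex and the second is concave.

**Definition 2 (Crowding).** *Fix $S$. Let $\sigma(\vec h)=C(\vec h)+\hat L_{\bar S}(\vec h)-\kappa(\bar S)$, and let $R(\vec h)$ be the number of tuples $\vec g$ with $\sigma(\vec g)\le\sigma(\vec h)$. The* crowding *is*
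$$\Gamma_S=\max\{0,\ \varphi(\lg R(\hat h))-\sigma(\hat h)\}.$$

The functions $\sigma\ge0$ and $R$ depend only on $[z|_{\bar S}]$. Note that $\Delta_S=\sigma(\hat h)+\hat L_S(\hat h)$.

**Lemma 2.** *For every code and all tasks, $\mathbb E\,2^{L_S(\hat h)-\psi(\Delta_S+\Gamma_S)}\le1$.*

*Proof.* Take $\rho=1/(R\,(\lg R+3)^2)$. If the tuples are sorted by $\sigma$, the one in position $j$ has $R\ge j$. Summing over dyadic blocks of positions gives $\sum\rho\le\sum_{i\ge0}(i+3)^{-2}<1$.

Put $u=\lg R(\hat h)$ and $y=\sigma(\hat h)+\Gamma_S$, so that $\varphi(u)\le y$. Since $2\lg v\le v/2+3$ for all $v>0$, this gives $u+3\le4(y+3)$. Hence
$$\lg(1/\rho(\hat h))=\varphi(u)+4\lg(u+3)\le\psi(y).$$
Finally $\hat L_S(\hat h)+\psi(y)\le\psi(\Delta_S+\Gamma_S)$, and Lemma 1 applies. □

The next observation is that a crowded code can be shortened. Let $(P_1,\dots,P_n)$ be drawn from an arbitrary joint distribution, the *environment*. Define the *redundancy* of $C$ on the other tasks by
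$$\omega=\mathbb E\,\kappa_C(\bar S)-\inf_{C'}\mathbb E\,\kappa_{C'}(\bar S),$$
where $C'$ ranges over all codes.

**Theorem 3.** *For every code, environment and cluster, $\mathbb E\,\Gamma_S\le\omega+4$. Consequently*
$$\mathbb E\,L_S(\hat h)\le\psi(\mathbb E\,\Delta_S+\omega+4).$$

*Proof.* We give the tuples random discounts, much as in the functional representation of Li and El Gamal (Li & El Gamal, 2018). Let $\xi_{\vec h}$ be independent of each other and of the sample, with $\Pr[\xi_{\vec h}>u]=2^{-u}$ for $u\ge0$. Then $\mathbb E\,2^{\varphi(\xi_{\vec h})}=(\ln2)/3<1$, so $Y=\sum_{\vec h}2^{\varphi(\xi_{\vec h})-C(\vec h)}$ has $\mathbb E\lg Y\le0$.

For each value of $\xi$, the function $C'(\vec h)=C(\vec h)-\varphi(\xi_{\vec h})+\lg Y$ is a code. It satisfies
$$\kappa_{C'}(\bar S)=\kappa_C(\bar S)-G+\lg Y,\qquad G=\max_{\vec h}\{\varphi(\xi_{\vec h})-\sigma(\vec h)\}.$$
Averaging over the sample and then over $\xi$ gives $\mathbb E\,G\le\omega$.

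Now fix the sample. The largest $\xi_{\vec g}$ among the $R=R(\hat h)$ tuples with $\sigma(\vec g)\le\sigma(\hat h)$ has mean $(1+\frac12+\dots+\frac1R)\lg e\ge\lg R$. By convexity, $\mathbb E_\xi G\ge\varphi(\lg R)-\sigma(\hat h)$. Some tuple has $\sigma=0$, so also $G\ge\varphi(0)>-4$. Thus $\Gamma_S\le\mathbb E_\xi G+4$, which proves the first assertion.

For the second, apply Lemma 2 conditionally on the tasks, and then Jensen's inequality to the exponential and to $\psi$. □

**Corollary 1.** *Suppose a $k$-bit program, given the format, prints $S$ and the distribution of $[z|_{\bar S}]$ under the environment, as a table of rationals. Then the razor for $K$ satisfies $\mathbb E\,L_S(\hat h)\le\psi(\mathbb E\,\Delta_S+k+O(1))$.*

*Proof.* If $C'$ is a code, so is $\lceil\min\{C',n\lg|\mathcal H|\}\rceil+1$. A finite search over integer codes therefore finds a code $C^*$ of redundancy at most 2. Since $K\le C^*+k+O(1)$, the redundancy of $K$ is at most $k+O(1)$. □

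In particular, if the other tasks' data come from one fixed random generator, they cost the first task only a constant overhead, however many tasks there are.

### 3.2. Kolmogorov Complexity Bounds

For adversarial tasks we need to shorten the code on every sample at once. The next lemma does so by the online covering method of Vereshchagin and Vitányi (Vereshchagin & Vitányi, 2010); see also (Epstein & Levin, 2011). Their theorem gives bounds of this kind with logarithmic loss. We weight programs by their length in order to obtain the coefficient 1 on $\lg s$.

**Lemma 3.** *Let $C=K$ and fix a positive integer $c$. For any sample, any $A\subseteq T$ and any integer $0\le b\le cs$, let $D$ be the set of programs $p$ with $U(p)\in\mathcal H^n$ and $|p|+\hat L_A(U(p))\le b$. If $D$ is nonempty, then*
$$\kappa(A)\le b-\varphi(\lg|D|)+\lg s+O(1).$$

*Proof.* The format determines a list of $F\le2^{s+n}(cs+1)$ such sets, one for each triple $([z],A,b)$. Fix $j\ge1$ and enumerate the programs with output in $\mathcal H^n$. When a program appears, we can decide which sets contain it. We then choose whether to *mark* it, using the potential
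$$\Phi=2^j\sum_{p\text{ marked}}2^{-|p|}-\sum_{p\text{ seen}}2^{-|p|}+\frac1F\sum_{D'}(1-2^{-j})^{-N(D')}.$$
The last sum is over listed sets with no marked member, and $N(D')$ counts the members seen so far.

Initially $\Phi=1$. Marking the new program with probability $2^{-j}$ would leave $\Phi$ unchanged in expectation. So one of the two choices does not increase $\Phi$, and we compute and make that choice. The middle sum is at most 1, so the first and last terms always remain at most 2.

The bound on the first term lets us apply Theorem 1 to the pairs $(U(p),|p|-j+1)$. Every marked $p$ therefore has
$$K(U(p))\le|p|-j+2\lg j+O(1).$$
The bound on the last term shows that every listed set with more than $2^j\ln(2F)$ members contains a marked program.

Note that $\ln(2F)=O(s)$. If $|D|\le2\ln(2F)$, the lemma follows from $\kappa(A)\le b$. Otherwise take the largest $j$ with $|D|>2^j\ln(2F)$. A marked member of $D$ gives $\kappa(A)\le b-j+2\lg j+O(1)$. The lemma follows because $\lg|D|-\lg s-O(1)\le j\le\lg|D|$. □

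**Theorem 4.** *For all tasks and every cluster $S$, with probability at least $1-\delta$ the razor for $K$ satisfies*
$$L_S(\hat h)\le\psi\big(\Delta_S+\lg s+O(1)\big)+\lg\tfrac1\delta.$$

*Proof.* Apply Lemma 3 with $A=\bar S$ and $b=\lceil\kappa(\bar S)+\sigma(\hat h)\rceil$. By Claim 1, $b\le\kappa(T)+1=O(s)$. Since $|D|\ge R(\hat h)$, we get $\Gamma_S\le\lg s+O(1)$ on every sample. Now use Lemma 2 and Markov's inequality. □

Replacing $\delta$ by $\delta/\big(n\binom n{|S|}\big)$ makes the bound hold for all clusters simultaneously, for the same output $\hat h$. No clustering has to be chosen. By Claim 1, each cluster pays only for what the solution to the other tasks does not already describe. In particular, for $\lambda=\infty$,
$$m\lg\frac1{1-\mathrm{er}_1(\hat h_1)}\le\psi\big(K(f_1)+\lg s+O(1)\big)+\lg\tfrac1\delta.\tag{1}$$

So at constant confidence, a target of constant complexity is predicted better than chance after $\lg s+O(\lg\lg s)$ examples. To show that this is sharp we use the following efficient space $\mathcal H^*$. Its hypotheses are the strings $w$ of length at most $d$. If $x$ is a padded encoding of a circuit with $|w|$ inputs, then $w(x)$ is that circuit's value on $w$. Otherwise $w(x)=0$.

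Let $\ell=m+5$. Given a nonzero $f\in\{0,1\}^\ell$ and sets $B_2,\dots,B_n\subseteq\{0,1\}^\ell$, define the *veto tasks* as follows. Task 1 draws a uniform $v\in\mathbb F_2^\ell$ and presents a circuit for $w\mapsto v\cdot w$, labelled $v\cdot f$. Task $i\ge2$ always presents one circuit that accepts exactly the complement of $B_i$, labelled 1.

**Lemma 4.** *Suppose these circuits can be encoded in $d$ bits and $|\bigcup_iB_i|\le2^{\ell-2}$. Every hypothesis other than $f$ has error $1/2$ on task 1. With probability at least $15/16$, some tuple $(w,\dots,w)$ with $|w|=\ell$ fits the whole sample.*

*Proof.* The first assertion holds because nonzero parities are unbiased. For the second, at least $2^{\ell-1}$ strings $w\ne f$ of length $\ell$ lie in no $B_i$. Each fits the sample of task 1 with probability $2^{-m}$. These events are pairwise independent, because distinct nonzero vectors $w+f$ and $w'+f$ are linearly independent. The expected number that occur is at least 16, and Chebyshev's inequality finishes the proof. □

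**Theorem 5.** *Let $\lambda=\infty$ and use the space $\mathcal H^*$. For all large $m$ and all $2\le n\le2^m$, there are a dimension $d$ and tasks with $K(f_1)=O(1)$ and $m\ge\lg s-O(\lg\lg s)$ on which the razor for $K$ has $\mathrm{er}_1(\hat h_1)=1/2$ with probability at least $15/16$.*

*Proof.* Put $d=\ell^3\lceil2^\ell/n\rceil$. Then $2^\ell\le s=O(\ell^42^\ell)$, which gives the bound on $m$.

There is an integer constant $c_0$ such that $K(w,\dots,w)\le\ell+c_0$ whenever $|w|=\ell$. Call a tuple *cheap* if its complexity is at most $\ell+c_0$. Among the first $2^{c_0+2}$ nonzero strings of length $\ell$, some $f$ is the first component of at most $2^{\ell-2}$ cheap tuples. This $f$ has $K(f)=O(1)$.

Divide those tuples into groups numbered $2,\dots,n$, each of size at most $2^\ell/n$. Let $B_i$ consist of the $\ell$-bit strings that occur as $i$th components in group $i$. A circuit rejecting exactly $B_i$ can be encoded in $O(\ell^22^\ell/n)\le d$ bits.

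On the resulting veto tasks, no cheap tuple with first component $f$ fits the sample. By Lemma 4, some cheap tuple fits with probability at least $15/16$. In that event $\hat h$ is cheap, so $\hat h_1\ne f$. □

The case $n=2$ shows that a term $\lg d$ is needed. The case $n=2^m$, where $d=O(m^3)$, shows that a term $\lg n$ is needed.

### 3.3. Bounds for Shared Inputs

We now draw inputs $x_1,\dots,x_m$ independently from one distribution, and give task $i$ the examples $(x_t,f_i(x_t))$. Throughout this section $\mathcal H$ consists of all truth tables on $X$, $C=K$, $\lambda=\infty$ and $q=2^{n-1}$.

Lemma 1 no longer applies, because the other tasks' data reveal the first task's inputs. Claim 1 and Lemma 3 hold for every sample, so we may still use them. We combine them with a moment version of the leave-one-out argument (Haussler et al., 1994; Zhivotovskiy, 2017). The idea is that wherever a tuple is wrong about $f_1$, we can correct that label and guess the other $n-1$.

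**Theorem 6.** *For every input distribution and all targets, with probability at least $1-\delta$,*
$$\mathrm{er}_1(\hat h_1)\le\frac{2^n}m\Big(K(f_1)+3\lg s+\lg\tfrac1\delta+O(1)\Big).$$

*Proof.* We may assume $K(f_1)\le m$. Fix $k\ge1$ and points $x_1,\dots,x_{m+k}$. For a set $I$ of $k$ indices, let $\vec h^I$ be the razor's output on the remaining $m$ points. Call $I$ *bad* if $h^I_1(x_t)\ne f_1(x_t)$ for all $t\in I$, and let $N$ be the number of bad sets. We claim that
$$N\le2^\theta q^k,\qquad\theta=K(f_1)+3\lg s+O(1).\tag{2}$$

Suppose $N\ge1$. A bad set $I$ is exactly the set of indices at which $h^I_1$ errs, so distinct bad sets give distinct tuples. Choose a bad set $I^*$ for which $\kappa^*=K(\vec h^{I^*})$ is largest.

Let $\zeta:X\to\{0,1\}^{n-1}$ list the first bits of the values of $n-1$ polynomials of degree less than $m$ over $\mathbb F_{2^d}$. The coefficients occupy $l=(n-1)md\le s$ bits. When they are uniform, the values of $\zeta$ at any $m$ or fewer distinct points are uniform and independent.

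For each bad $I$ and each choice of coefficients, form a program from a fixed header, shortest programs for $f_1$ and $\vec h^I$, and the coefficients. It prints the tuple
$$\vec g(x)=\begin{cases}\vec h^I(x)&\text{if }h^I_1(x)=f_1(x),\\(f_1(x),\zeta(x))&\text{otherwise.}\end{cases}$$
These programs are distinct, and their lengths are at most $b=\kappa^*+K(f_1)+l+O(1)=O(s)$.

The tuple $\vec g$ is correct on all tasks at every index outside $I$. It therefore fits the sample that omits $I^*$ whenever $\zeta$ is correct at the indices in $I\setminus I^*$. There are at most $\min\{k,m\}$ such indices, so at least $N2^lq^{-k}$ of our programs fit that sample. Apply Lemma 3 to it with $A=T$. Since $\lg|D|\le b=O(s)$, we obtain
$$\kappa^*\le b-\lg(N2^lq^{-k})+3\lg s+O(1),$$
which rearranges to (2).

Now draw the $m+k$ points independently. Each $I$ is bad with probability $\mathbb E[\mathrm{er}_1(\hat h_1)^k]$, so
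$$\mathbb E[\mathrm{er}_1(\hat h_1)^k]\le2^\theta q^k\Big/\binom{m+k}k\le2^\theta(qk/m)^k.$$
By Markov's inequality, the error exceeds $2qk/m$ with probability at most $2^{\theta-k}$. Take $k=\lceil\theta+\lg(1/\delta)\rceil$. □

The factor $2^n$ came from guessing $n-1$ labels blindly. We next construct tasks on which nothing substantially better is possible.

Let $n\ge9$ and $r\ge4$, and put
$$m=2^{n-3}r,\qquad k=6m,\qquad\ell=7m+5.$$
All vectors and matrices below are over $\mathbb F_2$. The tasks are determined by a *secret* $(\alpha,A,a)$, where $\alpha\in\mathbb F_2^r$ is nonzero, $A$ is a $k\times\ell$ matrix, and $a\in\mathbb F_2^k$.

To draw an input, choose independently and uniformly $u\in\mathbb F_2^r$, a nonzero $v\in\mathbb F_2^\ell$, an $(n-1)\times k$ matrix $M$, and $c\in\mathbb F_2^{n-1}$. The input is
$$x=(u,v,M,B),\qquad B=MA+cv^\top,$$
so $d=O(nm)$. Its labels are
$$f_1(x)=\alpha\cdot u,\qquad(f_2(x),\dots,f_n(x))=Ma+f_1(x)\,c.$$
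Because $v\ne0$, the vector $c$ is determined by $x$ and $A$. The labels are thus functions of $x$, and we extend $f_2,\dots,f_n$ by zero off the support.

For $w\in\mathbb F_2^\ell$, let $\vec h^w(x)=(v\cdot w,\ Bw)$. If $Aw=a$, then $Bw=Ma+(v\cdot w)c$. So whenever such a $w$ happens to give the first label correctly, it gives all $n$ labels correctly. Fitting the sample this way means solving $k+m=7m$ equations. The next lemma shows that actually learning $f_1$ is more expensive.

**Lemma 5.** *Fix any tuple $\vec g$. Over a uniform secret and the sample, the probability that $\vec g$ fits the sample and has $\mathrm{er}_1(g_1)\le0.49$ is at most $2^{-7m}\beta_r$, where*
$$\beta_r=850\sqrt{\frac{e^{r/2}+1}{2^r-1}}.$$

*Proof.* Write $g'=(g_2,\dots,g_n)$. Fix $\alpha$ and $A$, and note that the input distribution depends only on $A$. Put $\pi_a=\Pr_x[g'(x)=Ma+f_1(x)c]$. Over $a$ and the sample, $\vec g$ fits with probability at most $2^{-k}\sum_a\pi_a^m$.

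*Step 1: a bound on each $\pi_a$.* Let $\bar x$ be $x$ with the bit $u_j$ flipped, where $j$ is the first index with $\alpha_j=1$. The pair $(\bar x,c)$ has the same distribution as $(x,c)$, and the last $n-1$ labels of $x$ and $\bar x$ differ by $c$. If $g'$ is correct at both points, then $g'(x)+g'(\bar x)=c$. Hence
$$\pi_a\le\frac{1+\eta}2,\qquad\eta=\Pr_x[g'(x)+g'(\bar x)=c],$$
where $\eta$ does not depend on $a$.

*Step 2: few $\pi_a$ are large.* On real functions of $(x,y)\in X\times\mathbb F_2^{n-1}$, use the inner product $\langle F,G\rangle=\mathbb E_x\sum_yF(x,y)G(x,y)$. The functions $F_a=\mathbf 1[y=Ma]-1/q$ have norm at most 1. They are orthogonal, since $\Pr[Ma=Ma']=1/q$ for $a\ne a'$. The unit vector $G=\mathbf 1[y=g'(x)+f_1(x)c]$ has $\langle G,F_a\rangle=\pi_a-1/q$. By Bessel's inequality, $\sum_a(\pi_a-1/q)^2\le1$.

It follows that the values $\pi_a\ge2/q$ have squares summing to at most 4. Using Step 1 and $q\ge2^8$, we get
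$$\sum_a\pi_a^m\le2^{6m}(2/q)^m+4\Big(\frac{1+\eta}2\Big)^{m-2}\le17\cdot2^{-m}(1+\eta)^m.\tag{3}$$

*Step 3: $\eta$ is rarely much above $1/q$.* Keep $\alpha$ fixed and let $A$ be uniform. Then $\mathbb E_A\eta^p$ is the probability that $p$ inputs, drawn independently given $A$, all satisfy $g'(x_t)+g'(\bar x_t)=c_t$.

The $p(n-1)$ rows of $M_1,\dots,M_p$ are linearly dependent with probability at most $q^p2^{-6m}$. When they are independent, the matrices $M_tA$ are jointly uniform. In that case $(c_1,\dots,c_p)$ is independent of $(x_1,\dots,x_p)$, and the event has probability $q^{-p}$. Thus $\mathbb E_A\eta^p\le q^{-p}+q^p2^{-6m}$.

Let $p_0$ be the largest integer with $q^{p_0}\le2^{3m}$. Use the last bound for $p\le p_0$, and use $\eta^p\le\eta^{p_0}$ for $p>p_0$. This gives $\mathbb E_A\eta^p\le q^{-p}+(q+1)2^{-3m}$ for every $p\ge0$. Since $m=qr/4\ge q$, the binomial theorem yields
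$$\mathbb E_A(1+\eta)^{2m}\le(1+1/q)^{2m}+(q+1)2^{-m}\le e^{r/2}+1.\tag{4}$$

*Step 4: $g_1$ is accurate for few $\alpha$.* Let $\mathcal A$ be the event $\mathrm{er}_1(g_1)\le0.49$, which depends only on $\alpha$ and $A$. For fixed $A$ the functions $(-1)^{\alpha\cdot u}$ are orthonormal. So at most 2500 of them have correlation at least $0.02$ with $(-1)^{g_1}$, and $\Pr[\mathcal A]\le2500/(2^r-1)$.

By (3), the probability in the lemma is at most $17\cdot2^{-7m}\,\mathbb E[\mathbf 1_{\mathcal A}(1+\eta)^m]$. The Cauchy–Schwarz inequality and (4) complete the proof. □

**Theorem 7.** *There is a constant $r_0$ such that the following holds for all $n\ge9$ and $r\ge r_0$. With $m=2^{n-3}r$ shared inputs of dimension $O(nm)$, there are $n$ tasks such that $f_1$ is a parity of some of the first $r$ input bits and, with probability at least $0.9$, the razor for $K$ has $\mathrm{er}_1(\hat h_1)>0.49$.*

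*Proof.* Draw a uniform secret and a sample. The $k$ rows of $A$ and the vectors $v_1,\dots,v_m$ are linearly dependent with probability at most $\sum_{i<7m}2^{i-\ell}\le1/32$. When they are independent, some $w$ solves $Aw=a$ and $v_t\cdot w=f_1(x_t)$ for all $t$, and then $\vec h^w$ fits the sample.

The format determines $r$, $k$ and $\ell$, so $K(\vec h^w)\le\ell+c_0$ for a constant $c_0$. Hence $K(\hat h)\le\ell+c_0$ with probability at least $31/32$. At most $2^{7m+5+c_0}$ tuples are this simple. By Lemma 5 and a union bound,
$$\Pr[\mathrm{er}_1(\hat h_1)\le0.49]\le\tfrac1{32}+2^{5+c_0}\beta_r.$$
Since $\sqrt e<2$, we have $\beta_r\to0$, so this is at most $0.1$ for large $r$. Fix a secret for which the same bound holds. □

Here $K(f_1)\le r+O(1)$ and $\lg s=O(n+\lg r)$. For $r\ge n$, Theorem 7 therefore shows that the bound of Theorem 6 cannot be improved by more than a constant factor.

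The comparison with (1) has a curious consequence. Suppose we divide the inputs evenly among the tasks and discard all but one label of each input. The samples become independent, and for $r\ge n$ the error on the same first task falls to $O(n2^{-n})$ with probability $0.9$. The ideal razor does exponentially better after most of its noiseless data is thrown away.

### 3.4. Adapting the Bounds to Efficient Decompression

We return to independent samples. The short programs built in Lemma 3 may be extremely slow, so we ask whether the guarantee survives a charge for running time. Consider the following statement.

$(*)$ *For every efficient hypothesis space there is a constant $c$ such that, for all formats, tasks, clusters and $\delta$, the razor for $Kt$ satisfies with probability at least $1-\delta$*
$$L_S(\hat h)\le\Delta_S+c\lg\big(s\,t(\hat h)\big)+\lg\tfrac1\delta.$$

**Theorem 8.** *The hypothesis of Theorem 2 implies $(*)$. In turn, $(*)$ implies that some language in $\mathsf E$ requires deterministic circuits of size $2^{\Omega(\ell)}$ at all large lengths.*

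The latter conclusion implies $\mathsf P=\mathsf{BPP}$ (Impagliazzo & Wigderson, 1997).

*Proof.* For the first implication we derandomize a hash function, following the idea of (Artemenko et al., 2016). For integers $\tau\ge0$, $k\le2^\tau$ and $b$, let $D$ be the set of $k$-bit programs that print, within $2^\tau$ steps, a tuple $\vec g$ with $k+\tau+\hat L_{\bar S}(\vec g)\le b$. Suppose $D$ is nonempty and put $j=k-\lfloor\lg|D|\rfloor+2$.

A random affine map $\mathbb F_2^j\to\mathbb F_2^k$ has pairwise independent uniform values, so its image meets $D$ with probability at least $3/4$. This event is recognized by a nondeterministic circuit of size $\mathrm{poly}(s2^\tau)$ with the sample wired in. Some seed of the generator in Theorem 2 therefore yields a map whose image meets $D$.

The seed, the numbers $k,\tau,j$, and a $j$-bit preimage describe a member of $D$. We can recover and run it in time $\mathrm{poly}(s2^\tau)$, without access to the sample. Hence
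$$\kappa(\bar S)\le b-\lg|D|+O(\tau+\lg s).\tag{5}$$

Assign each tuple $\vec g$ with finite $\sigma(\vec g)$ to the set $D$ in which $k$ is the length of its optimal program, $\tau=\lceil\lg t(\vec g)\rceil$, and $b=k+\tau+\lceil\hat L_{\bar S}(\vec g)\rceil$. Then $b\le\kappa(\bar S)+\sigma(\vec g)+2$. By (5), the tuples assigned to one set satisfy $\sum2^{-\sigma(\vec g)}\le(s2^\tau)^{O(1)}$. At most $(2^\tau+1)(s+1)$ sets are used for each $\tau$. So for a large constant $c$, the weights $\rho(\vec g)=2^{-\sigma(\vec g)}(s\,t(\vec g))^{-c}$ sum to at most 1. Lemma 1 and Markov's inequality give $(*)$.

For the second implication, suppose $(*)$ holds for $\mathcal H^*$ with a positive integer $c$. For large $\ell$ use the format $n=2$, $m=\ell-5$, $d=2^{\lceil\ell/(2c)\rceil}$, $\lambda=\infty$. There is an integer constant $c_0$ such that every pair $(w,w)$ with $|w|=\ell$ has $Kt\le b=\ell+c_0\lg\ell$. Call pairs with $Kt\le b$ *cheap*.

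Let $f$ be the first nonzero $\ell$-bit string that is the first component of at most $2^{\ell-3}$ cheap pairs. It exists because there are at most $\ell^{c_0}2^\ell$ cheap pairs. Let $B_2$ consist of the $\ell$-bit second components of

- the cheap pairs with first component $f$, and
- the pairs printed within $2^b$ steps by programs of length at most $\ell-3$.

Then $|B_2|\le2^{\ell-2}$, and $B_2$ is computable in time $2^{O(\ell)}$. As $\ell$ varies, these sets form a language in $\mathsf E$.

Suppose this language has circuits of size at most $\sqrt d$ for infinitely many $\ell$. For large such $\ell$, the veto tasks can be encoded in $d$ bits. By Lemma 4, with probability at least $15/16$ the output $\hat h$ is cheap. Then $\hat h_1\ne f$, so $L_{\{1\}}(\hat h)=\ell-5$.

Every cheap pair that fits task 2 has an optimal program longer than $\ell-3$. In the same event, therefore, both $\Delta_{\{1\}}$ and $\lg t(\hat h)$ are at most $c_0\lg\ell+3$. Now $(*)$ with $\delta=1/2$ gives $\ell-5\le\ell/2+O(\lg\ell)$, a contradiction. □

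## 4. Discussion

We have found two different causes of negative transfer under joint compression. With independent samples, the cause is waste. If the other tasks have many equally short solutions, the razor can use the choice among them to overfit, whereas a better compressor would have turned that choice into a shorter description. With shared inputs, the harm persists under ideal compression, because memorizing one task's labels can be the cheapest way to describe everyone else's. The independence assumption of Baxter and Juba therefore separates a logarithmic additive cost from an exponential multiplicative one.

These results have limits. They concern exact minimization, which is incomputable for $K$ and may be intractable for ordinary compressors. The lower bounds apply to the razor and not to all learners, since a learner can protect a given task by validating against a separately trained hypothesis. We also do not claim that either mechanism explains Caruana's experiments.

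Several questions remain. Theorem 5 uses a special hypothesis space, and we do not know whether the term $\lg n$ is needed when all functions are allowed. Theorem 6 assumes noiseless labels and needs a space rich enough to contain the corrected tuples. Finally, Theorem 8 places $(*)$ between nondeterministic and deterministic circuit lower bounds for $\mathsf E$, and it would be interesting to know whether it is equivalent to either.

## References

Artemenko, S., Impagliazzo, R., Kabanets, V., & Shaltiel, R. (2016). Pseudorandomness when the odds are against you. *Conference on Computational Complexity*.

Baxter, J. (2000). A model of inductive bias learning. *J. Artif. Intell. Res.*, *12*, 149–198.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Inf. Process. Lett.*, *24*, 377–380.

Caruana, R. (1997). Multitask learning. *Mach. Learn.*, *28*, 41–75.

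Catoni, O. (2007). *PAC-Bayesian supervised classification*. Institute of Mathematical Statistics.

Ebtekar, A., Hutter, M., & Sutherland, D. J. (2026). Understanding generalization requires universal induction. arXiv:2609.34458.

Epstein, S., & Levin, L. A. (2011). Sets have simple members. arXiv:1107.1458.

Hanneke, S., & Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.*, *50*. arXiv:2006.15785.

Hanneke, S., & Xu, M. (2026). When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, *115*, 248–292.

Impagliazzo, R., & Wigderson, A. (1997). P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. *STOC* (pp. 220–229).

Juba, B. (2006). Estimating relatedness via data compression. *ICML*.

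Li, C. T., & El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, *64*, 6967–6978.

Li, M., & Vitányi, P. (1997). *An introduction to Kolmogorov complexity and its applications* (2nd ed.). Springer.

Mahmud, M. M. H., & Ray, S. R. (2007). Transfer learning using Kolmogorov complexity: Basic theory and empirical evaluations. *NIPS* (pp. 985–992).

Manoj, N. S., & Srebro, N. (2023). Interpolation learning with minimum description length. arXiv:2302.07263.

Shaltiel, R., & Umans, C. (2005). Simple extractors for all min-entropies and a new pseudorandom generator. *J. ACM*, *52*, 172–216.

Vereshchagin, N. K., & Vitányi, P. M. B. (2010). Rate distortion and denoising of individual data using Kolmogorov complexity. *IEEE Trans. Inf. Theory*, *56*, 3438–3454.

Zakerinia, H., Ghobadi, D., & Lampert, C. H. (2025). From low intrinsic dimensionality to non-vacuous generalization bounds in deep multi-task learning. arXiv:2501.19067.

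Zhivotovskiy, N. (2017). Optimal learning via local entropies and sample compression. arXiv:1706.01124.
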